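\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{claim}{Claim}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Alg}{\textsc{LatticeAlloc}}

\title{Tight Trade-offs Between Gap and Computation in Dynamic Resource Allocation with Concave Shortfall Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A server divides a time-varying resource among $m$ users, each of whom incurs a concave cost, at most $C$, for its long-term average shortfall. For known consumption rates, Bhimaraju, Chatterjee, and Varshney come within $\OO(C/m)$ of the optimal average cost in $\OO(m\log m)$ time. For unknown rates they treat identical users. We determine the effort needed to reach the smaller gap $\eps C/m$. With known $\ell$-bit rates and $\eps\le1/\ell$, our deterministic algorithm evaluates the cost functions $\OO(m\sqrt{\ell/\eps})$ times. Over a wide range of $\eps$ we prove a matching, unconditional lower bound for randomized algorithms. The running time exceeds the number of evaluations by a logarithmic factor and an additive polynomial in $1/\eps$. Up to factors polynomial in $\ell$ and $\log(m/\eps)$, the same bounds hold for unknown rates when every user has its own cost function and its own non-increasing prior. Both algorithms rest on a near-linear-time additive approximation scheme for arbitrary non-convex piecewise-linear costs under an exact budget.
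\end{abstract}

\begin{IEEEkeywords}
Non-convex optimization, Resource allocation, Query complexity
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{A}{ sum} of many non-convex functions coupled by one budget is almost convex: convexification misjudges the optimum by at most the contribution of one term \cite{AubinE,UdellB}. Recovering this last contribution exactly is NP-hard, since it includes the knapsack problem. We ask how much of it can be recovered with little more work than solving the relaxation.

Our setting is the model of Bhimaraju, Chatterjee, and Varshney \cite{BCV}, motivated by video streaming, renewable power, and supply chains. Users buffer a shared resource and suffer when it runs short. For known mean consumption rates, Theorem~2 of \cite{BCV} gives a gap of $\OO(C/m)$ in $\OO(m\log m)$ time. For unknown rates, that paper solves the case of identical users. It asks whether the gap can be reduced and whether the symmetry can be dropped. Three lines of work bear on these questions.

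{\bf Non-convex knapsack problems. }
The known-rate problem is a concave knapsack problem \cite{MoreV}. The unknown-rate problem is a knapsack problem with sigmoid utilities, for which \cite{SrivastavaB} gives constant-factor approximations.

{\bf Approximation schemes. }
Rounding and dynamic programming \cite{Lawler} give any inverse-polynomial gap in polynomial time, so the issue is how fast this can be done. For 0--1 knapsack, relative error $\xi$ takes time $\tilde{\OO}(m+\xi^{-2})$ \cite{CLMZ24,Mao}. The exponent has since been lowered to that of $(\min,+)$-convolution \cite{CLMZ26}, now known to be below $2$ \cite{AlmanV}. For multiple-choice knapsack, the recent scheme of \cite{BFN} is quadratic in $1/\xi$. Our total cost can be of order $mC$, so these schemes must be run with $\xi$ of order $\eps/m$. Their known time bounds are then polynomially superlinear in $m$, even for constant $\eps$.

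{\bf Proximity. }
With small integer data, an optimum differs from the rounded relaxation in few places \cite{EisenbrandW,PRW}. Pawlewicz \cite{Pawlewicz} thereby solves multiple-choice knapsack in linear time plus the fourth power of the integer cost range. Rounding our costs makes that range $m/\eps$.

\subsection{Contributions}

First, for arbitrary piecewise-linear costs we obtain total error $\eps C$ in time near-linear in the input, plus a polynomial in $1/\eps$ and the number of pieces per user (Theorem~\ref{thm:core}). Second, for known rates we obtain gap $\eps C/m$ (Theorem~\ref{thm:known}) and show that our number of function evaluations is optimal up to a constant (Theorem~\ref{thm:lower}). Third, we prove nearly matching bounds for unknown rates without any symmetry (Theorem~\ref{thm:unknown}).

For data bounded by a polynomial in $m$, the results read as follows. Here $\alpha>0$ is any sufficiently small constant, $C=1$, and tildes hide logarithmic factors.
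\begin{center}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{lllll}
\hline
Rates & Time & Gap in \cite{BCV} & Gap here & Lower bound\\
\hline
known & $\OO(m\log m)$ & $\OO(\frac1m)$ & $\OO(\frac{\log\log m}{m\log m})$ & $\Omega(\frac1{m\log m})$\\
known & $\OO(m^{1+\alpha})$ & $\OO(\frac1m)$ & $\tilde{\OO}(m^{-1-2\alpha})$ & $\Omega(m^{-1-2\alpha})$\\
unknown, asymmetric & $\OO(m^{1+\alpha})$ & left open & $\tilde{\OO}(m^{-1-2\alpha})$ & $\Omega(m^{-1-2\alpha})$\\
\hline
\end{tabular}
\end{center}

Sec.~\ref{sec:model} recalls the model, and Sec.~\ref{sec:core} solves the piecewise-linear problem. Sec.~\ref{sec:known} and Sec.~\ref{sec:unknown} treat known and unknown rates. Sec.~\ref{sec:conc} lists what remains open.

\section{System Model}\label{sec:model}

In slot $t$ the server has $c(t)$ units of resource and gives $S_i(t)\ge0$ of them to user $i$, with $\sum_iS_i(t)\le c(t)$. The user keeps its resource in an unbounded buffer and tries to consume $F_i(t)$ units. Let $\bar\kappa_i$ be the long-term average of its unmet demand. Its cost is $V_i(\bar\kappa_i)$, where $V_i$ is concave and non-decreasing with $V_i(0)=0$.

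\subsection{Assumptions}

As in \cite{BCV}, consumption is bounded, and $c(t)$, $F_i(t)$, $S_i(t)$ have long-term averages $\bar c>0$, $f_i$, $s_i$. An integer $\ell\ge1$ measures the precision of the data.
\begin{itemize}
\item \emph{Known rates.} The numbers $f_i\le2^\ell$ and $\bar c$ are positive integers, as can be arranged for rational data by a change of units. Put $b_i=f_i$ and $\KK_i(s)=V_i((f_i-s)^+)$.
\item \emph{Unknown rates.} The rate $f_i$ has a prior density $p_i\le2^\ell$ that is non-increasing on its support $[a_i,b_i]\subseteq[0,2^\ell]$. Put $\KK_i(s)=\mathbb{E}_{f_i\sim p_i}V_i((f_i-s)^+)$.
\end{itemize}
Let $C=\max_iV_i(b_i)$. We assume $m\ge4$ and $\bar c\le\sum_ib_i$. An arithmetic operation or comparison on reals takes unit time. So does an \emph{evaluation}, which returns $\KK_i(s)$ for one pair $(i,s)$.

\subsection{Objective}

The static problem is
\begin{equation}\label{eq:static}
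\OPT=\min\Big\{\sum_{i=1}^m\KK_i(s_i):\ 0\le s_i\le b_i,\ \sum_{i=1}^ms_i\le\bar c\Big\}.
\end{equation}
By \cite[Theorem~1 and Claim~1]{BCV}, no policy has average cost below $\OPT/m$. (For unknown rates, costs are expectations, and we compare with policies whose service rates do not depend on the realized $f_i$.) Moreover, for feasible $\{s_i\}$ the policy $S_i(t)=s_ic(t)/\bar c$ has average cost $\frac1m\sum_i\KK_i(s_i)$. The excess over $\OPT/m$ is its \emph{gap}. To get gap $\eps C/m$, we must therefore solve \eqref{eq:static} to within $\eps C$ without exceeding the budget.

\section{Piecewise-Linear Non-convex Optimization}\label{sec:core}

In this section user $i$ has a \emph{menu} $\Gamma_i\subseteq[0,\infty)\times[0,C]$, given as a union of at most $n$ closed segments. Segments may be single points, so multiple-choice knapsack is a special case. Their endpoints are \emph{corners}. A point $y$ has \emph{load} $s(y)$ and \emph{cost} $v(y)$, its two coordinates. A \emph{selection} $z$ picks $z_i\in\Gamma_i$ for every $i$, and functions of points extend to selections by summation. The selection is feasible if $s(z)\le\bar c$. We assume that one exists, and here write $\OPT$ for the least cost of one.

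\begin{theorem}\label{thm:core}
Let $0<\eps\le\frac12$ and $L=n\eps^{-1}\log m$. \Alg{} (Alg.~\ref{alg:main}) deterministically finds a feasible selection of cost at most $\OPT+\eps C$, with at most one user away from its corners, in time $\OO(mn\log L)+L^{\OO(1)}$.
\end{theorem}

\begin{remark}
Unlike in the small-integer setting, every good selection may differ from the rounded relaxation in $\Omega(m)$ users, because many nearly cancelling changes can add up. We show that all but $\eps^{-\OO(1)}$ of the changes can be taken close to a lattice, and that a linear program then captures their accumulated effect. The zero-sum exchanges come from \cite{EisenbrandW,PRW}. Keeping the best few candidates for each change is as in \cite{Pawlewicz}. A dichotomy between dense short sums and closeness to a progression, related to Claim~\ref{cl:lattice}, is used for 0--1 knapsack in \cite{CLMZ26}.
\end{remark}

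Scale the costs to lie in $[0,\frac12]$. After decreasing $\eps$ by a constant factor, it suffices to achieve error $12\eps$ when $1/\eps\ge100$ is an integer. Set
\[
D=\eps^{-2},\quad \tau=\eps^6,\quad \eta=\eps^{18},\quad N=\eps^{-46},\quad \delta=\eps/N,\quad M=5DN/\delta.
\]
We use the following result of Zemel \cite{Zemel}, with degeneracy removed by the usual symbolic perturbation.
\begin{quote}
(LP) Suppose each user picks a convex combination of $\OO(n)$ options, subject to $q=\OO(1)$ further linear constraints. For a linear objective, an optimum with at most $q$ fractional users, and its Lagrange multipliers, can be found in $\OO(mn)$ time.
\end{quote}
In particular, we can keep each user of a feasible selection on its segment and re-optimize, leaving at most one user away from its corners. Fix an optimal selection $z^*$ of this kind.

\subsection{The first anchor and the lattice}

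Minimize cost over convex combinations of corners subject to the budget, and let $\lambda\ge0$ be the multiplier. Send the fractional user, if any, to the lightest corner in its support. This gives a feasible selection $o$ in which each $o_i$ minimizes $v+\lambda s$ over $\Gamma_i$. If $\lambda=0$, then $o$ is optimal. Otherwise rescale loads so that $\lambda=1$. The relaxed budget is tight, so $T=\bar c-s(o)$ equals the cost added by the rounding, and $0\le T\le\frac12$.

For $y\in\Gamma_i$ put $d(y)=v(y)-v(o_i)$ and $r(y)=d(y)+s(y)-s(o_i)\ge0$. Then
\begin{equation}\label{eq:feas}
z\text{ is feasible}\iff r(z)-d(z)\le T.
\end{equation}
Hence every feasible $z$ has $d(z)\ge-T\ge-\frac12$. Also $d(z^*)\le0$ and $r(z^*)\le\frac12$.

A corner $y$ is \emph{cheap} if $r(y)\le\eta$, and its \emph{type} is $\eta\lfloor d(y)/\eta\rfloor$. Let $\UU$ be the set of types for which at least $1/\eta$ users have a cheap corner. The candidate \emph{spacings} are $1$ and the numbers $|u|/q$ with $u\in\UU$, $|u|>\eps$, and $q\in\{1,\dots,1/\eps\}$. They lie in $[\eps^2,1]$. A spacing $g$ \emph{fits} if every element of $\UU$ is within $\tau$ of $g\ZZ$. Let $g$ be a spacing that fits, or let $g=1$ if none does.

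A corner $y$, cheap or not, is \emph{regular} if $|d(y)-gk(y)|\le2\tau$ for an integer $k(y)$, its \emph{label}. Each $o_i$ is regular with label $0$. A \emph{regular move} takes a user from one regular corner to another, possibly the same. Its \emph{jump} is the change of label, which is at most $D$ in magnitude. A \emph{block} is a set of at most $2D$ regular moves, by distinct users, whose jumps sum to zero. A block changes the cost by at most $8D\tau\le\eps$ in magnitude.

\begin{claim}\label{cl:zero}
A set of regular moves by distinct users can be split, in $\OO(m+D)$ time, into blocks, at most $2D$ stray moves, and moves whose jumps are non-zero and of one sign. If the jumps sum to $A$, at most $|A|+3D$ moves lie outside the blocks.
\end{claim}
\begin{proof}
A move with jump zero is a block. Push the others on a stack, taking a positive jump when the stack sums to at most zero and a negative jump otherwise. All prefix sums lie in $(-D,D]$. Whenever a prefix sum repeats, pop the moves between its two occurrences. The stack never holds more than $2D$ moves, so the popped moves form a block. Stop when no move of the required sign is left, and call the moves on the stack stray. The unused jumps have one sign and sum to at most $|A|+D$ in magnitude.
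\end{proof}

\begin{claim}\label{cl:lattice}
There are a feasible selection $z$ with $v(z)\le\OPT+3\eps$ and a set of at most $\eps^{-43}$ users, outside which $z$ consists of regular corners whose labels sum to zero.
\end{claim}
\begin{proof}
See Appendix~\ref{app:lattice}.
\end{proof}

\subsection{The second anchor}

Undoing a block relative to $o$ may increase the load, which an exact budget does not allow. We therefore change the reference point. Over convex combinations of regular corners, minimize the load subject to total label $0$ and total $d$ at most $N$. This program is feasible because of $o$. Let $\nu_0$ and $\mu\ge0$ be the two multipliers. Round the at most two fractional users to corners in their supports, and call the result $w$. By complementary slackness,
\begin{equation}\label{eq:w}
|k(w)|\le2D,\qquad d(w)\le N+1,\qquad \mu>0\ \Rightarrow\ d(w)\ge N-1.
\end{equation}
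From now on moves start at $w$. For a regular corner $y$ of user $i$, define
\[
j(y)=k(y)-k(w_i),\qquad e(y)=v(w_i)-v(y)+gj(y),
\]
\[
\rho(y)=s(y)-s(w_i)+\mu\big(v(y)-v(w_i)\big)+\nu_0j(y).
\]
Then $|e(y)|\le4\tau$. Also $\rho(y)\ge0$, since $w_i$ minimizes $s+\mu v+\nu_0k$ over the regular corners of user $i$. For regular moves whose jumps sum to zero, we call $\sum e$ their \emph{gain}, and we have
\begin{equation}\label{eq:block}
\text{change in cost}=-\sum e,\qquad \text{change in load}=\sum\rho+\mu\sum e.
\end{equation}

For each \emph{level} $\theta\in\delta\ZZ\cap[-1,1]$ let
\[
\psi_i(\theta)=\min\{s(y)-s(w_i):\ y\in\Gamma_i,\ v(y)-v(w_i)\le\theta\},
\]
with $\min\emptyset=\infty$. For each level take the $M$ users with the smallest $\psi_i(\theta)$, or all users if $m\le M$. Let $H$ be the union of these sets, so $|H|=\eps^{-\OO(1)}$. A \emph{special move} of level $\theta$ takes a user $i\in H$ to a point attaining $\psi_i(\theta)$.

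\begin{claim}\label{cl:structure}
There are special moves and blocks, all on distinct users, with the following property. Let $\Psi$ and $\Theta$ be the total $\psi$ and total level of the special moves. Let $R$ and $G$ be the total $\rho$ and total gain of the blocks. Then $0\le G\le2N$ and
\[
s(w)+\Psi+(1+\delta/2)R+\mu G\le\bar c,\qquad v(w)+\Theta-G\le\OPT+8\eps.
\]
\end{claim}
\begin{proof}
Take $z$ from Claim~\ref{cl:lattice}. Outside its exceptional set, the jumps from $w$ to $z$ sum to at most $(\eps^{-43}+2)D$ in magnitude. By Claim~\ref{cl:zero}, $z$ arises from $w$ by blocks and at most $N$ further moves, which we call loose. We modify $z$ in three steps, none of which increases the load.

\emph{Step 1.} Undo every block of non-positive gain. If $\mu>0$, also undo blocks of positive gain until the total gain undone lies in $[0,\eps]$. This is possible because, by \eqref{eq:w} and $d(z)\le3\eps$, the blocks initially have total gain at least $N-1-3\eps-N/2>0$. For either value of $\mu$, \eqref{eq:block} shows that the load does not rise and the cost rises by at most $\eps$. The new selection is feasible, so it has $d\ge-\frac12$. Its blocks thus have total gain at most $N+1+\frac12+N/2\le2N$. Every block now has positive gain, so undoing any block keeps the selection feasible.

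\emph{Step 2.} Treat the loose moves in turn. Round the cost change of the move up to a level $\theta$. If its user $i$ is in $H$, replace it by the special move of that level. Otherwise $M$ users $i'\in H$ have $\psi_{i'}(\theta)\le\psi_i(\theta)$. At most $N$ of them make loose or special moves, and at most $2D\cdot2N/\delta$ belong to blocks of gain at least $\delta$. So one of them does neither. Undo its block, if it has one, give it the special move of level $\theta$, and return $i$ to $w_i$. Charging each special move its level, this step adds at most $2\delta N=2\eps$ to the cost.

\emph{Step 3.} Undo blocks in decreasing order of the ratio of $\rho$ to gain, until the gain undone reaches $\eps$ or no block is left. This adds at most $2\eps$ to the cost. It removes at least a fraction $\eps/(2N)=\delta/2$ of the total $\rho$. By \eqref{eq:block}, the load falls by at least $\delta R/2$, where $R$ is the total $\rho$ that remains.

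The errors add up to $3\eps+\eps+2\eps+2\eps$.
\end{proof}

\subsection{The search}

Let every user in $H$ make either a special move or a regular move. The \emph{state} $(\Theta,A,\pi_0)$ of such a choice consists of the total level of the special moves, the total jump of the regular moves, and the sum of their values $e$, each rounded up to a multiple of $\eps/|H|$. There are $\eps^{-\OO(1)}$ states. Dynamic programming over $H$ finds, for every reachable state, a choice minimizing $W=\sum\psi+\sum\rho$. This takes $n\eps^{-\OO(1)}$ time.

A \emph{guess} is a reachable state together with a number $\pi\in\eps\ZZ\cap[0,2N]$ such that
\[
\beta=\bar c-s(w)-W-\mu\pi\ge0.
\]
Its \emph{score} is
\begin{equation}\label{eq:score}
\Phi=\min\Big\{\frac{\rho}{\beta}+\frac{|A+j|+(\pi-\pi_0-e)^+}{\eps}\Big\}.
\end{equation}
Here each user outside $H$ picks a convex combination of its regular corners, and $\rho,j,e$ are the resulting totals. If $\beta=0$, only corners with $\rho(y)=0$ are allowed and the first term is dropped.

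\begin{claim}\label{cl:guess}
(a) Some guess has $\Phi\le1-\delta/4$ and $v(w)+\Theta-\pi\le\OPT+9\eps$.

(b) Any guess with $\Phi\le1$ yields, in $\OO(mn+D)$ time, a feasible selection of cost at most $v(w)+\Theta-\pi+3\eps$.
\end{claim}
\begin{proof}
(a) Take the state of the users of $H$ in Claim~\ref{cl:structure}, and round $G$ down to $\pi\in\eps\ZZ$. Let $R'$ be the part of $R$ due to users outside $H$. Then $W\le\Psi+R-R'$, so $\beta\ge(1+\delta/2)R'$. The moves outside $H$ have $j=-A$ and $e\ge\pi-\pi_0$. Hence $\Phi\le1/(1+\delta/2)\le1-\delta/4$.

(b) By (LP), minimize $\rho$ outside $H$ subject to $|A+j|\le1$ and $e\ge\pi-\pi_0-\eps$. Since $\Phi\le1$, the minimum is at most $\beta$. Return the at most three fractional users to $w$, and add the stored moves of $H$. The jumps of all regular moves now sum to at most $3D+1$ in magnitude. Apply Claim~\ref{cl:zero} and undo the at most $6D+1$ regular moves outside blocks.

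These removals do not increase $\sum\rho$, and they change $\sum e$ by at most $4\tau(6D+4)\le\eps$. The rounding in $\pi_0$ is at most $\eps$, so the total gain is at least $\pi-3\eps$. If it exceeds $\pi$, undo blocks of positive gain until it lies in $[\pi-\eps,\pi]$, which is possible as $\pi\ge0$. By \eqref{eq:block}, the load is at most $s(w)+W+\beta+\mu\pi=\bar c$, and the cost is as stated.
\end{proof}

One linear program per guess would multiply the running time by $\eps^{-\OO(1)}$. The next claim avoids this.

\begin{claim}\label{cl:fast}
The set $H$, and estimates of all scores to within $\delta/8$, can be computed in total time $\OO(mn\log L)+L^{\OO(1)}$.
\end{claim}
\begin{proof}
See Appendix~\ref{app:fast}.
\end{proof}

\begin{algorithm}
\caption{\Alg}\label{alg:main}
\begin{algorithmic}[1]
\State Compute the anchor $o$, and return it if $\lambda=0$
\State Compute $\UU$, the spacing $g$, and the regular corners
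\State Compute the anchor $w$, the set $H$, and the values $W$
\State Keep the guesses whose estimated score is at most $1-\delta/8$
\State Apply Claim~\ref{cl:guess}(b) to a kept guess that minimizes $\Theta-\pi$
\State Re-optimize with each user on its segment, and return the result
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:core}]
Every kept guess has $\Phi\le1$, and the guess of Claim~\ref{cl:guess}(a) is kept. So the output is feasible and costs at most $\OPT+12\eps$. The algorithm calls (LP) four times. The type and label of a corner are found by binary search in $\OO(\log(1/\eps))$ time, and testing all spacings takes $\eps^{-\OO(1)}$ time. The dynamic program and Claim~\ref{cl:fast} account for the rest.
\end{proof}

\section{Tight Bounds for Known $\{f_i\}$}\label{sec:known}

We now apply \Alg{} to interpolants of the functions $\KK_i$.

\begin{theorem}\label{thm:known}
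Let the rates be known, $0<\eps\le\frac12$, and $n=\min\{1/\eps,\sqrt{\ell/\eps}\}$. A feasible policy with gap at most $\eps C/m$ can be found deterministically with $\OO(m(\ell+n))$ evaluations, in time
\[
\OO\big(m\ell+mn\log(\eps^{-1}\log m)\big)+\eps^{-\OO(1)}.
\]
\end{theorem}

For $\ell=\OO(\log m)$ and $\eps=\log\log m/\log m$, this time is $\OO(m\log m)$. The proof uses a discrete form of the bisection rule for approximating convex functions \cite{Rote}.

\begin{claim}\label{cl:interp}
Let $\varphi$ be monotone, and either concave or convex, on $\{0,\dots,U\}$ with $U\le2^\ell$. Put $Y=|\varphi(U)-\varphi(0)|$. With $\OO(\ell+\sqrt{\ell/\eps})$ evaluations and time, one can find $\OO(\min\{1/\eps,\sqrt{\ell/\eps}\})$ integer nodes, including $0$ and $U$, whose linear interpolant is within $\eps Y$ of $\varphi$ at every integer.
\end{claim}
\begin{proof}
See Appendix~\ref{app:interp}.
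\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:known}]
Apply Claim~\ref{cl:interp} with accuracy $\eps/2$ to $\KK_i$ on $\{0,\dots,f_i\}$. Let the menu $\Gamma_i$ be the graph of the interpolant $\hat\KK_i$. By concavity $\hat\KK_i\le\KK_i$ on $[0,f_i]$. So Theorem~\ref{thm:core} gives feasible rates with $\sum_i\hat\KK_i(s_i)\le\OPT+\eps C/2$, and at most one of them is not a node. Round that rate up to an integer. This keeps the budget, because $\bar c$ and the other rates are integers, and it does not increase $\hat\KK_i$. Replacing $\hat\KK_i$ by $\KK_i$ adds at most $\eps C/2$ for that user and nothing for the others. For the time bound, note that $L^{\OO(1)}\le\OO(m)+\eps^{-\OO(1)}$.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $2^{-\ell}\le\eps\le1/(144\ell)$. Suppose a randomized algorithm solves \eqref{eq:static} to within $\eps C$, with probability at least $\frac23$, on every instance with known rates. Then it makes
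\[
\Omega\big(m\cdot\min\{m,\sqrt{\ell/\eps}\}\big)
\]
evaluations in the worst case.
\end{theorem}

In this range of $\eps$, Theorem~\ref{thm:known} therefore uses the optimal number of evaluations whenever $\eps\ge\ell/m^2$.

\begin{proof}
We build an instance with many optimal allocations and hide a small improvement next to one of them. The hypothesis forces $\ell\ge11$. Put $J=\ell-2$, $X=2^J$, and $\gamma=4\sqrt{\eps J}\le\frac13$. Define the concave function
\[
V(x)=\frac x2\quad(0\le x\le1),\qquad V(x)=\frac12+\frac{\log_2x}{2J}\quad(x\ge1).
\]
Let $x_1=\lceil2^{J/2}\rceil$ and $x_{j+1}=\lceil(1+3\gamma)x_j\rceil$. Since $\gamma x_1\ge1$, we have $x_{j+1}\le(1+4\gamma)x_j$. Hence $\Omega(J/\gamma)=\Omega(\sqrt{\ell/\eps})$ of these points are at most $X/2$. Keep the first $n$ of them, with $n$ as large as possible subject to $n\le m/2$. The intervals $I_j=((1-\gamma)x_j,(1+\gamma)x_j)$ are disjoint subsets of $[1,X]$. Let $V^j$ be $V$ with its graph over $I_j$ replaced by the chord. It is concave and increasing, and
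\[
V(x_j)-V^j(x_j)=\frac{-\log_2(1-\gamma^2)}{4J}\ge4\eps.
\]

The base instance has $n$ large users. The $j$th has rate $4X-x_j$ and cost function $(3-V(x_j))\min\{x,1\}$. The other $m-n$ users are small, with rate $X$ and cost function $V$. Set $\bar c=\sum_if_i-4X$, so the shortfalls must total at least $4X$. Here $C\le\frac52$.

The base optimum is at least $3$. Indeed, by concavity it is attained at a vertex of the feasible polytope, where all shortfalls are integers. If two large users fall short, the cost is at least $4$. If none does, it is at least $4$ because $V(x)\ge x/X$ on $[0,X]$. If only the $j$th does, the small users fall short by at least $x_j$ in total. By subadditivity they cost at least $V(x_j)$, and the total is at least $3$.

In instance $(i,j)$, small user $i$ has cost function $V^j$ instead of $V$. Its optimum is at most $3-4\eps$, so a correct answer costs less than $3$. Such an answer must place the shortfall of user $i$ in $I_j$, and it can give a shortfall of at least $1$ to at most five small users. One allocation is therefore correct for at most five pairs $(i,j)$.

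Fix the random bits of an algorithm that makes at most $q$ evaluations, and run it on the base instance. Each evaluation would be answered differently in at most one instance $(i,j)$. In all the remaining instances the algorithm gives its base answer. So it is correct on at most $q+5$ of the $n(m-n)$ instances. Averaging over the random bits gives $q+5\ge\frac23n(m-n)$.
\end{proof}

\section{Unknown Rates and Asymmetric Users}\label{sec:unknown}

For unknown rates, $\KK_i$ is non-increasing, concave on $[0,a_i]$, and convex on $[a_i,b_i]$ \cite[Claim~3]{BCV}. All users may lie in their convex parts at the optimum, so an interpolation error of $\eps C$ per user is now too large. We instead interpolate with small relative error, in the spirit of \cite{MagnantiS}, and measure it against reduced costs whose sum is only $\OO(C)$.

\begin{theorem}\label{thm:unknown}
Let the rates be unknown, with possibly different $V_i$ and $p_i$. Let $0<\eps\le\frac12$ and $\ell_*=\ell+\log(m/\eps)$. A feasible policy with gap at most $\eps C/m$ can be found deterministically with $\OO(m\ell_*^2/\sqrt\eps)$ evaluations, in time
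\[
\OO\big(m\ell_*^3/\sqrt\eps\big)+(\ell/\eps)^{\OO(1)}.
\]
If $2^{1-\ell}m\le\eps\le1/(144\ell)$, the lower bound of Theorem~\ref{thm:lower} also holds here, even for uniform priors.
\end{theorem}
\begin{proof}
Scale so that $C=1$. For $x\ge0$,
\[
\KK_i(s)-\KK_i(s+x)\le2^\ell\int_{b_i-s-x}^{b_i-s}V_i(u^+)\,du\le2^\ell x.
\]
Cut each of $[0,a_i]$ and $[a_i,b_i]$ into $\lceil4^\ell m/\eps\rceil=2^{\OO(\ell_*)}$ equal steps, and implicitly replace $\KK_i$ by its interpolant on this grid. This preserves its shape and changes the objective by at most $\eps$ at every allocation. Let $s^*$ and $\OPT$ refer to the modified problem.

The dual function
\[
\mathcal{D}(\lambda)=\sum_i\min_{0\le s\le b_i}\big(\KK_i(s)+\lambda s\big)-\lambda\bar c
\]
is concave and $m2^\ell$-Lipschitz, and its maximum over $\lambda\ge0$ is attained in $[0,2^\ell]$. That maximum is the value of the convex relaxation. It is at least $\OPT-1$, since only one fractional user needs rounding. Binary search on the convex parts computes $\mathcal{D}(\lambda)$ with $\OO(m\ell_*)$ evaluations. So $\OO(\ell_*)$ steps of ternary search find $\lambda\ge0$ with $\mathcal{D}(\lambda)\ge\OPT-2$. Put
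\[
r_i(s)=\KK_i(s)+\lambda s-\min_{s'}\big(\KK_i(s')+\lambda s'\big)\ge0.
\]
Then $\sum_ir_i(s_i^*)\le\OPT-\mathcal{D}(\lambda)\le2$.

On $[0,a_i]$, choose nodes by applying Claim~\ref{cl:interp} to $\KK_i$. Split $[a_i,b_i]$ at a grid point minimizing $r_i$ there, so that $r_i$ is monotone and convex on each side. By binary search, divide the grid points on each side into $\OO(\ell_*)$ runs:
\begin{itemize}
\item the points with $r_i\le\eps/m$;
\item those with $x<r_i\le2x$, for each $x=2^k\eps/m<2$ with $k\ge0$;
\item the remaining points, where $r_i>2$.
\end{itemize}
Take only the endpoints of the last run as nodes, and apply Claim~\ref{cl:interp} to $r_i$ on every other run. Let $\hat\KK_i$ interpolate $\KK_i$ at all the nodes. Finding them takes $\OO(\ell_*^2/\sqrt\eps)$ evaluations per user.

The functions $\KK_i$ and $r_i$ have the same interpolation error, and the error is zero on a grid step joining two runs. On the run belonging to $x$, the range of $r_i$ has length at most $x\le r_i$. Therefore
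\[
\hat\KK_i\le\KK_i+\eps r_i+\eps/m\quad\text{wherever }r_i\le2,\qquad \KK_i\le\hat\KK_i+\eps\quad\text{everywhere}.
\]
The first inequality gives $\sum_i\hat\KK_i(s_i^*)\le\OPT+3\eps$. Apply Theorem~\ref{thm:core} to the graphs of the $\hat\KK_i$. At most one returned rate is not a node, so the second inequality gives $\sum_i\KK_i(s_i)\le\OPT+5\eps$. The error in the original problem is at most $7\eps$, and we rescale $\eps$. The time bound follows from $n=\OO(\ell_*^2/\sqrt\eps)$ and $\log L=\OO(\ell_*)$.

For the lower bound, replace each rate $f_i$ in the proof of Theorem~\ref{thm:lower} by the uniform prior on $[f_i-\frac{\eps}{2m},f_i]$, whose density is at most $2^\ell$. The cost functions there are $\frac52$-Lipschitz, so the objective falls by between $0$ and $\frac54\eps$ at every allocation. A correct answer for instance $(i,j)$ thus has original cost at most $3-4\eps+\frac52\eps+\frac54\eps<3$. One evaluation now depends on an interval of length less than $1$, which meets at most two of the $I_j$. The same counting gives $2q+5\ge\frac23n(m-n)$.
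\end{proof}

\section{Conclusion \& Future Work}\label{sec:conc}

For polynomially bounded data, shrinking the gap of \cite{BCV} by a factor $\eps$ costs about $\eps^{-1/2}$ evaluations per user. This holds for known and unknown rates alike, without symmetry, and it cannot be improved in the ranges stated above.

We leave two questions. (i)~The exponent in the additive term $\eps^{-\OO(1)}$ is very large, and \Alg{} is not practical as written. The term does not affect the number of evaluations, but because of it our running time is near-optimal only when $1/\eps$ is at most a small power of $m$. Can it be reduced to the cost of one $(\min,+)$-convolution of length $1/\eps$, as in \cite{CLMZ26}? (ii)~For unknown rates, what is the exact dependence on $\ell_*$?

\appendices

\section{Proof of Claim~\ref{cl:lattice}}\label{app:lattice}

In this appendix moves start at $o$. Call a corner \emph{popular} if it is cheap and its type is in $\UU$. There are at most $1/\eta+2$ types, each of magnitude at most $0.6$. Since $r(z^*)\le\frac12$, the number of users that $z^*$ does not place at a popular corner is at most
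\[
1+\frac1{2\eta}+\Big(\frac1\eta+2\Big)\frac1\eta\le2\eps^{-36}.
\]

\emph{Case 1: some spacing fits, or $\UU$ misses one of $(-\infty,-\tau]$ and $[\tau,\infty)$.}
If a spacing fits, every popular corner is regular, and we apply Claim~\ref{cl:zero} to the moves of $z^*$ to popular corners. A non-zero jump has the sign of $d$, and $|d|\ge g-2\tau\ge\tau$. If no spacing fits, a move to a popular corner with $|d|\le2\tau$ is a block by itself, and the other popular corners all have $d$ of one sign.

Either way, for some $\sigma\in\{-1,1\}$, the selection $z^*$ arises from $o$ by blocks, \emph{long} moves with $\sigma d\ge\tau$, and at most $N_0=3\eps^{-36}$ other moves. Call a block \emph{opposing} if its cost change has sign $-\sigma$, and let $Z$ be the total magnitude of these changes. As $|d(z^*)|\le\frac12$, the long moves have total $|d|$ at most $Z+N_0$.

Undo long moves one at a time, for as long as the total $|d|$ undone stays at most $Z$. At most $(N_0+1)/\tau$ of them remain. Then undo opposing blocks one at a time. The net change in cost reaches or crosses zero in steps of at most $\eps$, so we can stop when it lies in $[0,\eps]$. Now $r$ has not risen and $d$ has not fallen, so the selection is feasible by \eqref{eq:feas}. At most $N_0+(N_0+1)/\tau\le\eps^{-43}$ moves lie outside blocks, as required.

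\emph{Case 2: no spacing fits, and $\UU$ contains some $u_+\ge\tau$ and $u_-\le-\tau$.}
Call an integer combination of elements of $\UU$ \emph{short} if its coefficients have total magnitude at most $\eps^{-4}$. We first show that some short combination has magnitude in $[\tau,\eps]$.

Suppose not. The spacing $1$ does not fit, so some $u\in\UU$ has $|u|>\tau$, and hence $|u|>\eps$. For each $x\in\UU$, Dirichlet's approximation theorem gives integers $1\le q_x\le1/\eps$ and $h_x$ with $|q_xx/u-h_x|\le\eps$. Then $|h_x|\le q_x/\eps$. So $q_xx-h_xu$ is a short combination of magnitude at most $\eps$, and hence of magnitude below $\tau$. Thus
\[
|x-(h_x/q_x)u|<\tau.
\]
The fractions $h_x/q_x$ generate a cyclic subgroup of $\mathbb{Q}/\ZZ$. If its order $q$ were at most $1/\eps$, the spacing $|u|/q$ would fit. Adding a generator multiplies the order by at most $1/\eps$, so some of the fractions generate a subgroup of order $\Lambda\in(\eps^{-1},\eps^{-2}]$. Every element of this subgroup is a sum of fewer than $\Lambda$ generators, with repetition. So there is a multiset $P$ of fewer than $\Lambda$ elements of $\UU$ with
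\[
\sum_{x\in P}h_x/q_x=1/\Lambda+h,\qquad h\in\ZZ,\quad |h|\le\Lambda/\eps+1.
\]
The combination $\sum_{x\in P}x-hu$ is short and lies within $\Lambda\tau\le\eps^4$ of $u/\Lambda$. Since $\eps^3\le|u|/\Lambda\le0.6\eps$, its magnitude is in $[\tau,\eps]$, a contradiction.

Hence there are multisets $P_+$ and $P_-$ from $\UU$, of total size at most $\eps^{-4}$, such that the sum of $P_+$ exceeds that of $P_-$ by a number in $[\tau,\eps]$. Take $1/\tau$ copies of $P_-$. Add at most $2\eps^{-16}$ copies of $u_+$ or $u_-$ to bring the sum into $[-T+\eps-1,-T+\eps]$. Replacing the copies of $P_-$ by $P_+$ one at a time raises the sum by at least $1$, in steps of at most $\eps$. Stop when it lies in $[-T+\eps,-T+2\eps]$.

The resulting multiset has at most $\eps^{-17}=\eps/\eta$ elements. Each type in $\UU$ is offered by at least $1/\eta$ users, so we can realize the elements by cheap corners of distinct users. Leave all other users at $o$. This selection $z$ has $r(z)\le\eps$ and $-T+\eps\le d(z)\le-T+3\eps$. It is feasible by \eqref{eq:feas}, and $v(z)\le\OPT+3\eps$ because $d(z^*)\ge-T$. \qed

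\section{Proof of Claim~\ref{cl:fast}}\label{app:fast}

We use two deterministic results from computational geometry. The lower envelope of $q$ segments in the plane can be computed in $\OO(q\log q)$ time \cite{Hershberger}. A set of $q$ weighted points in $\mathbb{R}^4$ can be preprocessed in $\OO(q\log q)$ time so that the total weight in a query simplex, or in an intersection of two halfspaces, is found in time $q^{3/4}(\log q)^{\OO(1)}=\OO(q^{4/5})$ \cite{Matousek}.

\emph{From scores to queries.} By the minimax theorem, for $\beta>0$ the score \eqref{eq:score} equals
\[
\max_{|\nu|\le1/\eps,\ 0\le\kappa\le1/\eps}\ \nu A+\kappa(\pi-\pi_0)+\frac1\beta\sum_{i\notin H}h_i(\beta\nu,\beta\kappa),
\]
where $h_i(\nu,\kappa)=\min_y\big(\rho(y)+\nu j(y)-\kappa e(y)\big)$ over the regular corners of user $i$. For $\beta=0$, the same formula holds with $\beta$ replaced by $1$ and the corners restricted to $\rho(y)=0$. We handle that case with a second copy of the structure below.

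The maximand is concave, with Lipschitz constant $m\eps^{-\OO(1)}$ regardless of $\beta$. Nested ternary search therefore finds its maximum to within $\delta/8$ from $\OO(\log^2(m/\eps))$ values. (By concavity, an error $\xi$ in the inner searches loses only $\OO(\xi)$ per outer step.) Let $Q=L^{\OO(1)}$ bound both the number of levels and the number of values of $\sum_{i\notin H}h_i$ needed over all guesses. Split the users into at most $m/B+1$ groups of at most $B=Q^5$ users.

\emph{Computing $H$.} As a function of a real argument, $\psi_i$ is the lower envelope of $\OO(n)$ segments and horizontal rays. Compute the envelope of each group, in total time $\OO(mn\log(Bn))$. For each level, evaluate all group envelopes by binary search and select the $M$ lowest groups, or all groups if there are fewer. They contain a valid choice of the $M$ lowest users, which we find by scanning their members. Over all levels this takes $\OO(Q(m/B+1)\log(Bn)+QMBn)$ time.

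\emph{Answering the queries.} Each $h_i$ is the lower envelope of $\OO(n)$ planes. Its planar subdivision has $\OO(n)$ edges and can be computed in $\OO(n\log n)$ time. For all but finitely many $\kappa$, we can read $h_i(\cdot,\kappa)$ from left to right. It equals its first affine piece, plus one term $\min\{0,\phi_{\rm right}-\phi_{\rm left}\}$ for each edge crossed, where $\phi_{\rm left}$ and $\phi_{\rm right}$ are the affine functions on the two sides of the edge.

Each edge is crossed for an interval of $\kappa$. The first piece changes $\OO(n)$ times as $\kappa$ varies, and any affine $\phi$ equals $\min\{0,\phi\}-\min\{0,-\phi\}$. Hence, for $\kappa\ge0$, $h_i$ is a sum of $\OO(n)$ terms
\[
\pm\mathbf{1}[\kappa\ge\kappa_0]\,\min\{0,\phi_1\nu+\phi_2\kappa+\phi_3\}.
\]
The identity extends to the exceptional values of $\kappa$, because both sides are right-continuous in $\kappa$.

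Store each term as the point $(\kappa_0,\phi_1,\phi_2,\phi_3)$ with vector weight $\pm(\phi_1,\phi_2,\phi_3)$. The terms active at $(\nu,\kappa)$ are those in an intersection of two halfspaces, so one range query gives the sum over a group. Preprocessing all groups takes $\OO(mn\log(Bn))$ time. All $Q$ queries take
\[
\OO\big(Q(m/B+1)(Bn)^{4/5}\big)=\OO(mn)+L^{\OO(1)}
\]
time. Since $\log(Bn)=\OO(\log L)$, the claim follows. \qed

\section{Proof of Claim~\ref{cl:interp}}\label{app:interp}

By reflecting the axes, assume that $\varphi$ is concave and non-decreasing, and that $Y>0$. Start with the nodes $0$, $U$, and the powers of two below $U$. Split an interval of length at least $2$ at its midpoint, rounded down, if $\varphi$ exceeds the chord there by more than $\eps Y/3$, and recurse. The midpoint lies in the middle third. By concavity, an interval that is not split has error at most $\eps Y$.

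Fix $j\ge1$ with $2^j<U$, and let $\Delta_j=\varphi(2^j)-\varphi(2^{j-1})$. On the initial interval starting at $2^j$, the increments of $\varphi$ are non-increasing and lie in $[0,2^{1-j}\Delta_j]$. The error on a subinterval is at most its length times the drop of the increments across it. Subintervals at depth $k$ have length at most $2^{j-k}$, so their errors sum to at most $2^{1-k}\Delta_j$. The number of splits at depth $k$ is thus at most
\[
\min\{2^k,\ 6\cdot2^{-k}\Delta_j/(\eps Y)\}.
\]
Summing over $k$ gives $\OO(\sqrt{\Delta_j/(\eps Y)})$. As $\sum_j\Delta_j\le Y$, the Cauchy--Schwarz inequality bounds the total number of splits by $\OO(\sqrt{\ell/\eps})$. This proves the bound on evaluations and time.

Finally, group the nodes by $\lfloor\varphi/(\eps Y)\rfloor$ and keep only the first and last node of each group. On a merged interval $\varphi$ varies by at most $\eps Y$, so the error bound survives. The number of nodes left is $\OO(\min\{1/\eps,\ell+\sqrt{\ell/\eps}\})=\OO(\min\{1/\eps,\sqrt{\ell/\eps}\})$. \qed

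\begin{thebibliography}{99}
\bibitem{AubinE} J.-P. Aubin and I. Ekeland, ``Estimates of the duality gap in nonconvex optimization,'' \emph{Math. Oper. Res.}, vol.~1, 1976.
\bibitem{UdellB} M. Udell and S. Boyd, ``Bounding duality gap for separable problems with linear constraints,'' arXiv:1410.4158, 2014.
\bibitem{BCV} A. Bhimaraju, A. Chatterjee, and L. R. Varshney, ``Dynamic resource allocation to minimize concave costs of shortfalls,'' arXiv:2312.00896, 2023.
\bibitem{MoreV} J. J. Mor\'e and S. A. Vavasis, ``On the solution of concave knapsack problems,'' \emph{Math. Program.}, vol.~49, 1990.
\bibitem{SrivastavaB} V. Srivastava and F. Bullo, ``Knapsack problems with sigmoid utilities: Approximation algorithms via hybrid optimization,'' \emph{Eur. J. Oper. Res.}, vol.~236, pp.~488--498, 2014.
\bibitem{Lawler} E. L. Lawler, ``Fast approximation algorithms for knapsack problems,'' \emph{Math. Oper. Res.}, vol.~4, 1979.
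\bibitem{CLMZ24} L. Chen, J. Lian, Y. Mao, and G. Zhang, ``A nearly quadratic-time FPTAS for knapsack,'' arXiv:2308.07821, 2023.
\bibitem{Mao} X. Mao, ``$(1-\epsilon)$-approximation of knapsack in nearly quadratic time,'' arXiv:2308.07004, 2023.
\bibitem{CLMZ26} L. Chen, J. Lian, Y. Mao, and G. Zhang, ``From convolution to knapsack approximation,'' arXiv:2611.22809, 2026.
\bibitem{AlmanV} J. Alman and V. Vassilevska Williams, ``Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs,'' arXiv:2610.06783, 2026.
\bibitem{BFN} K. Bringmann, N. Fischer, and V. Nakos, ``Robustifying sparse matrix multiplication,'' arXiv:2607.01427, Theorem~13, 2026.
\bibitem{EisenbrandW} F. Eisenbrand and R. Weismantel, ``Proximity results and faster algorithms for integer programming using the Steinitz lemma,'' \emph{ACM Trans. Algorithms}, vol.~16, 2020.
\bibitem{PRW} A. Polak, L. Rohwedder, and K. Wegrzycki, ``Knapsack and subset sum with small items,'' in \emph{Proc. ICALP}, 2021.
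\bibitem{Pawlewicz} J. Pawlewicz, ``Multiple-choice knapsack with small items,'' in \emph{Proc. ESA}, 2026, arXiv:2611.15780.
\bibitem{Zemel} E. Zemel, ``An $O(n)$ algorithm for the linear multiple choice knapsack problem and related problems,'' \emph{Inf. Process. Lett.}, vol.~18, 1984.
\bibitem{Rote} G. Rote, ``The convergence rate of the sandwich algorithm for approximating convex functions,'' \emph{Computing}, vol.~48, 1992.
\bibitem{MagnantiS} T. L. Magnanti and D. Stratila, ``Separable concave optimization approximately equals piecewise-linear optimization,'' arXiv:1201.3148, 2012.
\bibitem{Hershberger} J. Hershberger, ``Finding the upper envelope of $n$ line segments in $O(n\log n)$ time,'' \emph{Inf. Process. Lett.}, vol.~33, 1989.
\bibitem{Matousek} J. Matou\v{s}ek, ``Efficient partition trees,'' \emph{Discrete Comput. Geom.}, vol.~8, 1992.
\end{thebibliography}

\end{document}
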